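\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fee}{\mathrm{fee}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\relint}{\mathrm{relint}}
\newcommand{\KL}{\mathrm{KL}}

\title{Adaptive Liquidity in Prediction Markets with Constant Regret per Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction market that adjusts its liquidity must balance the slippage paid by traders against the liability carried by the market maker. Nueve, Nguyen, Frongillo and Waggoner (2026) combine the two in a hybrid signal. They prove $O(\sqrt{T\log T})$ regret against the best sequence of liquidity regimes, provided that one regime dominates outside a burn-in period and that total drift, update costs and fees stay bounded. We show that, with the same signal, payment rule and fee, the regret need not grow with $T$. Our market averages the candidate cost functions and adds a small refundable deposit that leaves the quoted price unchanged. For $M$ regimes with a common opening price and nondegenerate curvature near the opening state, which covers every family of LMSR liquidity levels, its regret against $J$ switches is $O((J+1)\log M)$ on every sequence of bounded trades. The market knows neither $T$ nor $J$, and it keeps no-arbitrage, bounded loss and expressiveness. When slippage is weighted above liability, we prove a matching lower bound, including the dependence on curvature. We also show that mixing alone cannot beat $\sqrt{T}$, and that a log-sum-exp mixture at a fixed temperature can be forced to linear regret.
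\end{abstract}

\section{Introduction and Related Work}

An automated prediction market sells securities on an uncertain event and reads a forecast off its own prices \citep{hanson}. In the standard design, a convex cost function sets both prices and payments \citep{acv}. Its curvature fixes the liquidity of the market. A flat cost function lets traders execute cheaply but leaves the market maker exposed, and a sharply curved one does the reverse.

The right curvature depends on order flow that is unknown when the market opens. \citet{nnfw} therefore propose to learn it. They combine $M$ cost functions through a weighted log-sum-exp, charge a fee whenever the weights change, and score each round by a weighted sum of slippage and liability. Their main result (Theorem~12 and Corollary~2 there) bounds the regret of the implemented market, against regime sequences with $J$ switches, by
\[
O\Big(\sqrt{T\big((J+1)\log M+J\log(eT/J)\big)}\Big).
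\]
This bound is conditional on the trajectory. Both the learning weights and the pricing weights must concentrate on the comparator outside a burn-in set, and the cumulative drift, update costs and fees must stay bounded.

We remove these conditions and also the dependence on $T$. The idea is that the market need not post a mixture of its experts. We add to the weighted average a small \emph{deposit}, which traders pay as the inventory moves away from zero and recover as it moves back. Deposit payments telescope, so their total contribution to slippage is bounded. The deposit nevertheless lowers liability in every round in which it is held. A fixed deposit schedule would also move the quoted price, which could cancel the gain, so we flatten the schedule at the current inventory. The fee for moving this flat spot is only a fraction of the liability saved. What remains pays for a learner with a constant learning rate.

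We obtain three results. First, for experts that are regular near the opening state, the market has regret $O(\log M)$ against every expert on every time interval, and hence switching regret $O((J+1)\log M)$ (Theorem~\ref{thm:main}). This covers all the example markets of \citet{nnfw}, and it extends to a continuum of liquidity levels. Without regularity we get $O(\sqrt{T(J+1)\log M})$, still with no condition on the trajectory. Second, when slippage is weighted above liability, the minimax regret is of order
\[
\min\Big\{\sqrt{T(J+1)\log M},\ \ (J+1)\log M/\mu\Big\},
\]
where $\mu$ measures the curvature near the opening state (Theorem~\ref{thm:minimax}). Third, leaving the class of mixtures is necessary. For a fixed pair of Log Market Scoring Rule (LMSR) experts, every mixture market has regret $\Omega(\sqrt{(J+1)T})$, and every log-sum-exp market with a fixed temperature has regret $\Omega(T)$ (Theorem~\ref{thm:lmsr}).

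\paragraph{Related work.}
Markets whose depth grows with trading activity are studied by \citet{othman}, \citet{li} and \citet{vpm}. \citet{sqpm} and \citet{span} design curvature-based trading fees. \citet{kale} apply online learning to spread-based market making, with profit as the objective. The closest work is that of \citet{nnfw}, from which we take the model, the signal, the fee, and the argument that the fee rules out arbitrage.

Because weight changes are charged, our problem is related to tracking the best expert \citep{hw} with movement costs. \citet{dm} obtain regret $O(\sqrt{|I|\log(MT)})$ on every interval $I$, and \citet{jacobsen} give data-dependent interval bounds for time-varying movement costs. In the worst case these bounds grow as the square root of the interval length. Our weight update is the shifted-entropy method of \citet{bcns}, and its analysis is not new.

That a small advantage in each round can make regret independent of the horizon was shown by \citet{neu} for prediction with abstention. There the advantage is part of the model, whereas here it has to be constructed within the market axioms. Our lower bounds combine a rent-or-buy argument \citep{karlin} with the usual random-walk lower bound for experts \citep{cbl}.

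\section{Background: Cost-Function Markets and the Hybrid Signal}
\label{sec:background}

\subsection{Cost-Function Market Makers}

Let $\mathcal O$ be a finite outcome set with a nonconstant payoff map $\rho:\mathcal O\to\R^d$. Write $H$ for the convex hull of $\rho(\mathcal O)$, and $\sigma(q)=\max_o\rho(o)\cdot q$ for the largest payout on inventory $q$. Let $P$ be the orthogonal projection onto $V=\mathrm{span}(H-H)$, and put $|q|=\|Pq\|_2$. Bundles orthogonal to $V$ are riskless. For differentiable $f$ we write $D_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y)$. Logarithms are natural.

\begin{definition}[Valid cost function]
A function $C:\R^d\to\R$ is \emph{valid} if it is convex and differentiable, $C(0)=0$, and its \emph{liability} $L_C(q):=\sigma(q)-C(q)$ is nonnegative and bounded. Its \emph{worst-case loss} is $B_C:=\sup_q L_C(q)$.
\end{definition}

A convex cost function that satisfies the axioms of \citet{acv} and has bounded loss becomes valid after subtracting $C(0)$. Conversely, validity gives back the axioms.

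\begin{lemma}[Market axioms]
\label{lem:axioms}
A valid $C$ has instantaneous prices $\nabla C$ and satisfies, for all $q,r\in\R^d$:
\begin{enumerate}
\item[(i)] information incorporation, $C(q+2r)-C(q+r)\ge C(q+r)-C(q)$;
\item[(ii)] no arbitrage, $C(q+r)-C(q)\ge\min_o\rho(o)\cdot r$;
\item[(iii)] expressiveness, $\relint H\subseteq\nabla C(\R^d)\subseteq H$.
\end{enumerate}
\end{lemma}

\subsection{Liquidity Regimes}

The candidate regimes, or experts, are cost functions $C_1,\dots,C_M$ with $M\ge2$. The first assumption below is in force throughout.

\begin{assumption}[Valid experts and bounded trades]
\label{ass:basic}
Each $C_k$ is valid with $B_{C_k}\le B$. Every trade $r$ satisfies $\sigma(r)+\sigma(-r)\le R$; we call such trades admissible.
\end{assumption}

The inventory itself may be unbounded. The second assumption concerns only the shape of the experts near the opening state.

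\begin{assumption}[Regular opening]
\label{ass:regular}
\leavevmode
\begin{enumerate}
\item[(i)] There are $\ell,\lambda,\Lambda>0$ such that each $C_k$ is twice continuously differentiable on a neighborhood of $\mathcal B=\{q:|q|\le\ell\}$, with $\lambda P\preceq\nabla^2C_k\preceq\Lambda P$ on $\mathcal B$. We set $\mu:=\lambda\ell^2$.
\item[(ii)] The opening price $\nabla C_k(0)$ is the same for all $k$.
\end{enumerate}
\end{assumption}

Liquidity regimes are normally obtained by scaling one base cost, $C_\eta(q)=\eta C(q/\eta)$. Such families are regular as soon as the base cost has nondegenerate curvature at zero.

\begin{lemma}[Scaled families]
\label{lem:scaled}
Let $C$ be valid and twice continuously differentiable, with $\nabla^2C(0)$ positive definite on $V$. For $0<\eta_-\le\eta_+$, the functions $C_\eta$ with $\eta\in[\eta_-,\eta_+]$ are valid and satisfy Assumption~\ref{ass:regular}, with common constants $B,\ell,\lambda,\Lambda$.
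\end{lemma}

The lemma applies to $C(q)=\log\big(|\mathcal O|^{-1}\sum_oe^{\rho(o)\cdot q}\big)$, whose Hessian is the covariance of $\rho(o)$ under a distribution with full support. This includes the LMSR and the pair-betting market considered by \citet{nnfw}.

\subsection{The Learning Problem}

An \emph{adaptive market} starts at $q_0=0$. In round $t$ it posts a valid cost function $F_t$, which quotes the price $p_t=\nabla F_t(q_{t-1})$. A trader chooses an admissible $r_t$, and the inventory becomes $q_t=q_{t-1}+r_t$. The market then chooses $F_{t+1}$ and charges
\begin{equation}
\label{eq:pay}
\Pay_t=F_{t+1}(q_t)-F_t(q_{t-1})+\fee_t,
\qquad
\fee_t=\sup_{q\in\R^d}\big(F_t(q)-F_{t+1}(q)\big).
\end{equation}
The fee is nonnegative because both functions vanish at $0$. This is the protocol of \citet{nnfw}, who take $F_t$ to be
\[
C^{\mix}_\beta(q;w_t)=\frac1\beta\log\sum_{k=1}^Mw_t(k)e^{\beta C_k(q)},
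\]
with $w_t$ in the probability simplex $\Delta_M$ and a fixed temperature $\beta>0$.

Fix $a,b>0$. The \emph{hybrid signal} of expert $k$ and the \emph{realized signal} of the market are
\begin{align}
\Gamma_{k,t}&=aD_{C_k}(q_t,q_{t-1})+bL_{C_k}(q_t),\nonumber\\
\Gamma^\Phi_t&=aD_{F_t}(q_t,q_{t-1})+bL_{F_t}(q_t)+a\big(F_{t+1}(q_t)-F_t(q_t)\big)+a\,\fee_t\nonumber\\
&=a\,(\Pay_t-p_t\cdot r_t)+bL_{F_t}(q_t).\label{eq:realized}
\end{align}
The switching regret is
\[
\Reg_T(J)=\sum_{t=1}^T\Gamma^\Phi_t-\min_{j_{1:T}}\sum_{t=1}^T\Gamma_{j_t,t},
\]
where $j_{1:T}\in[M]^T$ ranges over sequences with at most $J$ switches. The comparator pays no fees. \citet{nnfw} subtract the experts' mean slippage from both signals. That term cancels in the regret, so we omit it.

\section{Adaptive Liquidity via Refundable Deposits}
\label{sec:mechanism}

We begin with a fixed deposit schedule,
\[
h(q)=1-\big(1-|q|^2/\ell^2\big)_+^3 ,
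\]
which grows quadratically near zero and equals $1$ outside $\mathcal B$. We then flatten it at a chosen level $s\in[0,1]$. Let
\[
\theta=\frac b{a+b},\qquad \chi(z)=z(1-z^2)_+^3,
\]
and define $h_0=h$ and
\[
h_s(q)=h(q)-\theta s\,\chi\Big(\frac{h(q)-s}{\theta s}\Big),\qquad 0<s\le1 .
\]

\begin{lemma}[Deposit schedules]
\label{lem:deposit}
For every $s\in[0,1]$, the function $h_s$ is twice continuously differentiable, and:
\begin{enumerate}
\item[(i)] $h_s(0)=0$, $h_s\ge0$, and $\|h_s-h\|_\infty\le\theta s/4$;
\item[(ii)] if $h(q)=s$, then $h_s(q)=s$ and $\nabla h_s(q)=0$;
\item[(iii)] $h_s$ is constant outside $\mathcal B$, and $-\frac{252}{\theta\ell^2}P\preceq\nabla^2h_s\preceq\frac{252}{\theta\ell^2}P$.
\end{enumerate}
\end{lemma}

The size of the flattening is proportional to $s$, while its curvature is bounded uniformly in $s$. This is what allows the construction to work arbitrarily close to zero inventory.

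Write $C_w=\sum_kw(k)C_k$, $s_t=h(q_t)$, and $\Gamma_t=(\Gamma_{1,t},\dots,\Gamma_{M,t})$. The \emph{deposit market} has a deposit size $\epsilon\ge0$, a learning rate $\gamma>0$, and arbitrary initial weights $w_1\in\Delta_M$. Round $t$ runs as follows.
\begin{enumerate}
\item The market posts $F_t=C_{w_t}+\epsilon\,h_{s_{t-1}}$.
\item A trade $r_t$ arrives, which determines $q_t$, $s_t$ and $\Gamma_t$.
\item With $\psi(w)=\sum_k(w(k)+\frac1M)\log(w(k)+\frac1M)$, the weights move to
\begin{equation}
\label{eq:update}
w_{t+1}=\operatorname*{arg\,min}_{w\in\Delta_M}\big\{\gamma\,\Gamma_t\cdot w+D_\psi(w,w_t)\big\}.
\end{equation}
\item The trader pays \eqref{eq:pay}.
\end{enumerate}
Explicitly, $w_{t+1}(k)=\big(\nu_t(w_t(k)+\frac1M)e^{-\gamma\Gamma_{k,t}}-\frac1M\big)_+$, where $\nu_t>0$ makes the weights sum to one.

Under Assumption~\ref{ass:regular}(i) we always take
\[
0\le\epsilon\le\epsilon_0:=\theta\mu/504 .
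\]
Without that assumption we take $\epsilon=0$. Our bounds use the constants
\[
U=aR+bB,\qquad W=U+aB,\qquad K=\max\{U,\ (a+b)\Lambda\ell^2\}.
\]

\section{Axioms Verification and Properties}
\label{sec:axioms}

The deposit schedule is not convex, so we first have to check that the posted functions are cost functions at all. The guarantees across rounds then follow from the fee. The proofs are in Appendix~\ref{app:axioms}.

\subsection{Prices and Expressiveness}

\begin{theorem}
\label{thm:valid}
Every $F_t$ posted by the deposit market is valid and satisfies $F_t\ge C_{w_t}$. The quoted price is
\[
p_t=\sum_{k=1}^Mw_t(k)\nabla C_k(q_{t-1}).
\]
\end{theorem}

By Lemma~\ref{lem:axioms}, each posted function incorporates information and is expressive. The weights that set prices are exactly the weights that are learned, so the mismatch and drift terms of the log-sum-exp analysis do not arise.

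\subsection{No-Arbitrage and Worst-Case Loss}

\begin{theorem}
\label{thm:noarb}
In the deposit market, every interval of rounds $I$ satisfies
\[
\sum_{t\in I}\Pay_t\ge\min_o\rho(o)\cdot\sum_{t\in I}r_t .
\]
For every horizon $T$ and outcome $o$,
\[
\rho(o)\cdot q_T-\sum_{t=1}^T\Pay_t\le\sum_{k=1}^Mw_1(k)B_{C_k}.
\]
\end{theorem}

Our regret bounds hold for any $w_1$, including a vertex of the simplex. The worst-case loss can therefore be held to $\min_kB_{C_k}$. The corresponding bound of \citet{nnfw} is $\max_kB_{C_k}+\beta^{-1}\log M$.

\subsection{Positive Upside}

As in \citet{nnfw}, a trader has a range of profitable trade sizes when their advantage exceeds the cost of adaptation. Here the required margin is explicit.

\begin{theorem}
\label{thm:upside}
Suppose $D_{C_k}(q+r,q)\le\frac{\Lambda'}2|r|^2$ for all $k,q,r$, and let $\kappa=\gamma BU+\theta\epsilon$. Fix a round $t$, an outcome $o$ and a direction $v$ with $|v|=1$. Every admissible trade $r_t=xv$ with $x>0$ satisfies
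\[
\rho(o)\cdot r_t-\Pay_t\ge x\,(\rho(o)-p_t)\cdot v-\Lambda'x^2-\kappa .
\]
If $(\rho(o)-p_t)\cdot v>2\sqrt{\Lambda'\kappa}$, the right side is positive on an open interval around $x=\sqrt{\kappa/\Lambda'}$.
\end{theorem}

In our main theorem $\gamma$ is proportional to $\epsilon$, and $\epsilon$ may be any sufficiently small constant. The margin can thus be made as small as desired, with the profitable trades admissible, while the regret stays independent of $T$.

\section{Learning the Hybrid Objective with Constant Regret}
\label{sec:regret}

The analysis compares two quantities in each round: the gain from holding the deposit and the cost of learning. We show that the first is at least, and the second at most, a multiple of $s_{t-1}+s_t$. The proofs are in Appendix~\ref{app:regret}. Write
\[
m_t=\|w_{t+1}-w_t\|_1,\qquad \delta_t=\max_k\Gamma_{k,t}-\min_k\Gamma_{k,t}.
\]

\begin{lemma}[Gain from the deposit]
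\label{lem:bridge}
In every round,
\[
\Gamma^\Phi_t\le w_t\cdot\Gamma_t+aBm_t-\frac{b\epsilon}4(s_{t-1}+s_t)+\epsilon\Big(a-\frac b2\Big)(s_t-s_{t-1}).
\]
\end{lemma}

The last term telescopes. The negative term is the reduction in liability that remains after paying the fee for moving the flat spot.

\begin{lemma}[Cost of learning]
\label{lem:learner}
The update \eqref{eq:update} satisfies $m_t\le\gamma\delta_t$. For every interval $I$ and expert $k$,
\[
\sum_{t\in I}(w_t\cdot\Gamma_t-\Gamma_{k,t})\le\frac{3\log M}\gamma+\frac\gamma2\sum_{t\in I}\delta_t^2 .
\]
\end{lemma}

Near zero inventory the deposit gains little. The next lemma shows that regular experts also differ little there.

\begin{lemma}[Spread of the signals]
\label{lem:spread}
Always $\delta_t\le U$. Under Assumption~\ref{ass:regular}(i),
\[
\delta_t\le K(s_{t-1}+s_t)+b\omega\ell\sqrt{s_t},
\qquad\text{where }\ \omega=\max_{j,k}|\nabla C_j(0)-\nabla C_k(0)| .
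\]
\end{lemma}

With a common opening price we have $\omega=0$. A small constant learning rate then makes the gain exceed the cost in every round, which gives our main result.

\begin{theorem}[Constant regret per switch]
\label{thm:main}
Under Assumptions~\ref{ass:basic} and~\ref{ass:regular}, run the deposit market with $0<\epsilon\le\epsilon_0$ and $\gamma=b\epsilon/(8KW)$. For every sequence of admissible trades, every interval $I$ and every expert $k$,
\begin{equation}
\label{eq:main}
\sum_{t\in I}\big(\Gamma^\Phi_t-\Gamma_{k,t}\big)\le\frac{24KW\log M}{b\epsilon}+(a+b)\epsilon-\frac{b\epsilon}8\sum_{t\in I}(s_{t-1}+s_t).
\end{equation}
Consequently, for all $T$ and $J$ simultaneously,
\[
\Reg_T(J)\le(J+1)\Big(\frac{24KW\log M}{b\epsilon}+(a+b)\epsilon\Big).
\]
\end{theorem}

The negative term in \eqref{eq:main} can absorb a discretization error. A fixed finite grid therefore competes with a whole continuum of liquidity levels over any horizon.

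\begin{corollary}[All liquidity levels]
\label{cor:continuum}
Let $C$ be as in Lemma~\ref{lem:scaled} and have a bounded Hessian, as the LMSR does. There is a finite grid in $[\eta_-,\eta_+]$ on which the deposit market has regret $O(J+1)$ against every sequence $C_{\eta_1},\dots,C_{\eta_T}$ with $\eta_t\in[\eta_-,\eta_+]$ and at most $J$ switches. The grid and the implied constant do not depend on $T$ or $J$.
\end{corollary}

The same lemmas give rates when Assumption~\ref{ass:regular} fails. Here the learning rate is tuned to $T$ and $J$.

\begin{theorem}[Less regular experts]
\label{thm:general}
Let $A=(J+1)\log M$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:basic} alone, the choice $\epsilon=0$ and $\gamma=\sqrt{3A/(UWT)}$ gives $\Reg_T(J)\le2\sqrt{3UWTA}$.
\item[(ii)] Under Assumptions~\ref{ass:basic} and~\ref{ass:regular}(i), with arbitrary opening prices, the choice $\epsilon=\epsilon_0$ and a suitable $\gamma$ gives $\Reg_T(J)=O(A+T^{1/3}A^{2/3})$.
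\end{enumerate}
\end{theorem}

Part~(i) uses no deposit. It is what the known analysis of experts with movement costs yields once log-sum-exp is replaced by an average.

\section{Lower Bounds}
\label{sec:lower}

In this section we assume $a>b$ and put $N=\lfloor a/b\rfloor+1$. The proofs, in Appendix~\ref{app:lower}, use traders who open a position and close it either $1$ or $N$ rounds later. Charging more for the position lowers liability while it is open, but costs slippage or fees when it is closed. The market must commit before it learns the holding time.

The first bound applies to every adaptive market, whichever valid functions it posts. For a randomized market, regret is taken in expectation.

\begin{theorem}[Minimax regret]
\label{thm:minimax}
There are $c,\mu_0>0$, depending only on $a$ and $b$, with the following property. For every $M\ge2$ and $0<\mu\le\mu_0$ there are a payoff map and $M$ experts satisfying Assumptions~\ref{ass:basic} and~\ref{ass:regular}, with $B=6$, $R=4$, $\Lambda\ell^2\le1$ and $\lambda\ell^2=\mu$, such that whenever $T\ge(N+1)(J+1)\log_2M$, every adaptive market has
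\[
\Reg_T(J)\ge c\,\min\Big\{\sqrt{T(J+1)\log M},\ \frac{(J+1)\log M}\mu\Big\}
\]
on some sequence of admissible trades.
\end{theorem}

For all families with these parameters, Theorem~\ref{thm:general}(i) and Theorem~\ref{thm:main} with $\epsilon=\epsilon_0$ give the same order as an upper bound. The dependence on $T$, $J$, $M$ and $\mu$ is therefore optimal.

The second bound separates the deposit market from mixtures on a single two-outcome instance. Call a market a \emph{mixture market} if it always posts $F_t=C^{\mix}_{\beta_t}(\cdot\,;w_t)$, where $w_t\in\Delta_M$ and $\beta_t\ge0$ are chosen by any rule, and $C^{\mix}_0(\cdot\,;w):=C_w$.

\begin{theorem}[Mixtures are not enough]
\label{thm:lmsr}
There are two binary LMSR experts and a constant $c>0$, depending only on $a$ and $b$, such that the following hold for $R=2$ and $T\ge(N+1)(J+1)$.
\begin{enumerate}
\item[(i)] Every adaptive market has $\Reg_T(J)\ge c\,(J+1)$ on some trade sequence.
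\item[(ii)] Every mixture market has $\Reg_T(J)\ge c\sqrt{(J+1)T}$ on some trade sequence.
\item[(iii)] For each $\beta>0$ there is $c_\beta>0$ such that a trader who sees the posted functions can force $\Reg_T(0)\ge c_\beta T$ against every mixture market with $\beta_t\equiv\beta$.
\end{enumerate}
\end{theorem}

For a deterministic update such as Fixed-Share, the trader in (iii) is a fixed trade sequence. Thus the conditions on the trajectory in \citet{nnfw} cannot simply be dropped for their mechanism, however its weights are learned.

\section{Conclusion}

Under the hybrid signal, tracking regular liquidity regimes costs a constant per switch. A refundable deposit achieves this within the existing payment rule and market guarantees, and no mixture of the experts achieves it in general.

The result has limits. The constant in Theorem~\ref{thm:main} is large and not optimized, so Theorem~\ref{thm:general}(i) is the better bound over short horizons. Total fees may grow linearly in $T$, although all of them are counted in the regret. The deposit also relies on the signal measuring slippage against the quoted price, and we make no claim about trader welfare. We do not know whether the rate $T^{1/3}$ for differing opening prices is optimal, or what the minimax regret is when $a\le b$.

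\appendix

\section{Proofs from Section~\ref{sec:background}}

\begin{proof}[Proof of Lemma~\ref{lem:axioms}]
Part (i) is convexity. The conjugate of $\sigma$ is $0$ on $H$ and $+\infty$ elsewhere. Conjugating $\sigma-B_C\le C\le\sigma$ therefore gives
\begin{equation}
\label{eq:conj}
0\le C^*\le B_C\ \text{ on }H,\qquad C^*=+\infty\ \text{ off }H.
\end{equation}
Every gradient of $C$ lies in the domain of $C^*$, hence in $H$. It follows that $C(q+r)-C(q)\ge\nabla C(q)\cdot r\ge\min_o\rho(o)\cdot r$, which is (ii). A proper convex function has a subgradient at each point in the relative interior of its domain, and $q\in\partial C^*(x)$ is equivalent to $x\in\partial C(q)$ \citep[Theorems 23.4 and 23.5]{rock}. So every $x\in\relint H$ is a gradient of $C$, which completes (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scaled}]
Since $L_{C_\eta}(q)=\eta L_C(q/\eta)$, each $C_\eta$ is valid with worst-case loss at most $\eta_+B_C$. Also $\nabla C_\eta(0)=\nabla C(0)$.

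Because $\nabla C$ takes values in $H$, we have $C(q+v)=C(q)+\rho(o)\cdot v$ for $v\perp V$ and any $o$. Hence $\nabla^2C(q)$ vanishes on $V^\perp$ and depends only on $Pq$. By continuity there are $\ell_0,\lambda_0,\Lambda_0>0$ with $\lambda_0P\preceq\nabla^2C(q)\preceq\Lambda_0P$ for $|q|\le\ell_0$. As $\nabla^2C_\eta(q)=\eta^{-1}\nabla^2C(q/\eta)$, we may take $\ell=\eta_-\ell_0$, $\lambda=\lambda_0/\eta_+$ and $\Lambda=\Lambda_0/\eta_-$.
\end{proof}

\section{Proofs from Section~\ref{sec:mechanism}}

\begin{proof}[Proof of Lemma~\ref{lem:deposit}]
The map $x\mapsto x_+^3$ is twice continuously differentiable, and so are $h$, $\chi$ and $h_s$.

\medskip\noindent\textbf{1) Bounds on $h$.}
For $q\in\mathcal B$ put $u=|q|^2/\ell^2\in[0,1]$. Then
\begin{equation}
\label{eq:hlower}
h(q)=u\big(1+(1-u)+(1-u)^2\big)\ge\max\{u,\ 3u(1-u)^2\},
\end{equation}
and
\[
\nabla h=\frac{6(1-u)^2}{\ell^2}Pq,\qquad
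\nabla^2h=\frac{6(1-u)^2}{\ell^2}P-\frac{24(1-u)}{\ell^4}(Pq)(Pq)^\top .
\]
Thus $|\nabla h|^2=36u(1-u)^4/\ell^2$. Using \eqref{eq:hlower} and $24u(1-u)\le6$, we obtain
\begin{equation}
\label{eq:hbounds}
|\nabla h|^2\le\frac{12h}{\ell^2},\qquad -\frac6{\ell^2}P\preceq\nabla^2h\preceq\frac6{\ell^2}P .
\end{equation}
These bounds also hold outside $\mathcal B$, where $h=1$. They prove the lemma for $s=0$, since $h(q)=0$ forces $\nabla h(q)=0$.

\medskip\noindent\textbf{2) Bounds on $\chi$.}
For $|z|\le1$,
\[
\chi'(z)=(1-z^2)^3-6z^2(1-z^2)^2,\qquad \chi''(z)=-6z(1-z^2)(3-7z^2).
\]
The maximum of $|\chi|$ is attained at $z^2=1/7$ and is less than $1/4$. Since $z^2(1-z^2)^2\le4/27$, we have $|\chi'|\le1$ and $|\chi''|\le24\sqrt{4/27}<10$. Also $\chi(0)=0$ and $\chi'(0)=1$.

\medskip\noindent\textbf{3) The composition.}
For $s>0$ write $h_s=\phi\circ h$, where $\phi(y)=y-\theta s\,\chi((y-s)/(\theta s))$. By Step 2,
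\[
|\phi(y)-y|\le\theta s/4,\qquad 0\le\phi'\le2,\qquad \phi(s)=s,\qquad\phi'(s)=0 .
\]
Moreover $\phi(0)=0$ because $\theta\le1$. This proves (i) and (ii). Next,
\[
\nabla^2h_s=\phi'(h)\nabla^2h+\phi''(h)\nabla h\nabla h^\top .
\]
We have $|\phi''|\le10/(\theta s)$, and $\phi''(h)=0$ unless $h\le2s$. By \eqref{eq:hbounds}, the operator norm of $\nabla^2h_s$ is at most
\[
\frac{12}{\ell^2}+\frac{10}{\theta s}\cdot\frac{24s}{\ell^2}\le\frac{252}{\theta\ell^2}.
\]
This Hessian vanishes on $V^\perp$, and $h_s=\phi(1)$ outside $\mathcal B$. This proves (iii).
\end{proof}

\section{Proofs and Additional Results from Section~\ref{sec:axioms}}
\label{app:axioms}

\begin{lemma}[Change in the posted function]
\label{lem:change}
With $m_t=\|w_{t+1}-w_t\|_1$,
\[
\|C_{w_{t+1}}-C_{w_t}\|_\infty\le\frac B2m_t,
\qquad
\fee_t\le\|F_{t+1}-F_t\|_\infty\le\frac B2m_t+\frac{\theta\epsilon}4(s_{t-1}+s_t).
\]
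\end{lemma}

\begin{proof}
The entries of $w_{t+1}-w_t$ sum to zero, so
\[
C_{w_{t+1}}-C_{w_t}=\sum_k\big(w_{t+1}(k)-w_t(k)\big)\big(B/2-L_{C_k}\big).
\]
The first bound follows from $0\le L_{C_k}\le B$. For the second, compare both $h_{s_t}$ and $h_{s_{t-1}}$ with $h$ using Lemma~\ref{lem:deposit}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
The case $\epsilon=0$ is immediate, so suppose Assumption~\ref{ass:regular}(i) holds. The function $F_t$ is differentiable and vanishes at $0$. By Lemma~\ref{lem:deposit}(iii) and $\epsilon\le\epsilon_0$, we have $\nabla^2F_t\succeq\frac\lambda2P$ on $\mathcal B$. Outside $\mathcal B$, the function $F_t$ is $C_{w_t}$ plus a constant.

A line meets the convex set $\mathcal B$ in an interval. It therefore splits into at most three consecutive closed intervals, on each of which $F_t$ is convex. The derivative of $F_t$ along the line exists at the common endpoints, so it is nondecreasing on the whole line. Hence $F_t$ is convex.

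Since $0\le h_s\le2$, we have $\sigma-B\le C_{w_t}\le F_t\le\sigma+2\epsilon$. Convexity and $F_t(0)=0$ give $F_t(q)\le F_t(nq)/n\le\sigma(q)+2\epsilon/n$ for all $n\ge1$. So $F_t\le\sigma$, and $F_t$ is valid. The price formula follows from Lemma~\ref{lem:deposit}(ii), because $h(q_{t-1})=s_{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noarb}]
We use the telescoping argument of \citet{nnfw}. Let $I=\{i,\dots,j\}$. The definition of the fee gives $F_{j+1}+\sum_{t\in I}\fee_t\ge F_i$ pointwise. Hence
\[
\sum_{t\in I}\Pay_t=F_{j+1}(q_j)-F_i(q_{i-1})+\sum_{t\in I}\fee_t\ge F_i(q_j)-F_i(q_{i-1}).
\]
Lemma~\ref{lem:axioms}(ii), applied to $F_i$, gives the first claim. For $I=[T]$ the total payment is at least $F_1(q_T)\ge C_{w_1}(q_T)\ge\sigma(q_T)-\sum_kw_1(k)B_{C_k}$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upside}]
By \eqref{eq:pay},
\[
\Pay_t\le p_t\cdot r_t+D_{F_t}(q_t,q_{t-1})+2\|F_{t+1}-F_t\|_\infty .
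\]
If $\epsilon>0$, the Hessian of the deposit term is at most $\frac\lambda2P$, and $\lambda\le\Lambda'$. So in all cases $D_{F_t}(q_t,q_{t-1})\le\Lambda'x^2$. Lemmas~\ref{lem:learner} and~\ref{lem:spread}, proved below, give $m_t\le\gamma U$. Lemma~\ref{lem:change} then yields $2\|F_{t+1}-F_t\|_\infty\le\kappa$, which proves the inequality. At $x=\sqrt{\kappa/\Lambda'}$ its right side equals $x\big((\rho(o)-p_t)\cdot v-2\sqrt{\Lambda'\kappa}\big)$.
\end{proof}

\section{Proofs and Additional Results from Section~\ref{sec:regret}}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
We bound the two terms of \eqref{eq:realized} in turn. By Lemma~\ref{lem:deposit}(ii),
\[
F_t(q_{t-1})=C_{w_t}(q_{t-1})+\epsilon s_{t-1},\qquad
F_{t+1}(q_t)=C_{w_{t+1}}(q_t)+\epsilon s_t,\qquad
p_t=\nabla C_{w_t}(q_{t-1}).
\]
Together with Lemma~\ref{lem:change}, this gives
\begin{align*}
\Pay_t-p_t\cdot r_t
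&=D_{C_{w_t}}(q_t,q_{t-1})+(C_{w_{t+1}}-C_{w_t})(q_t)+\epsilon(s_t-s_{t-1})+\fee_t\\
&\le D_{C_{w_t}}(q_t,q_{t-1})+Bm_t+\epsilon(s_t-s_{t-1})+\frac{\theta\epsilon}4(s_{t-1}+s_t).
\end{align*}
By Lemma~\ref{lem:deposit}(i),
\[
L_{F_t}(q_t)=L_{C_{w_t}}(q_t)-\epsilon h_{s_{t-1}}(q_t)\le L_{C_{w_t}}(q_t)-\epsilon s_t+\frac{\theta\epsilon}4(s_{t-1}+s_t).
\]
Both $D_{C_w}$ and $L_{C_w}$ are the $w$-averages of the experts' values. Multiply the two bounds by $a$ and $b$ respectively, add them, and use $(a+b)\theta=b$:
\[
\Gamma^\Phi_t\le w_t\cdot\Gamma_t+aBm_t+a\epsilon(s_t-s_{t-1})+\frac{b\epsilon}4(s_{t-1}+s_t)-b\epsilon s_t .
\]
Substituting $s_t=\frac12(s_{t-1}+s_t)+\frac12(s_t-s_{t-1})$ in the last term proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
This is the standard mirror descent argument. For $w\in\Delta_M$ let $\tilde w(k)=\frac12(w(k)+\frac1M)$. Then $D_\psi(u,w)=2\KL(\tilde u\,\|\,\tilde w)$, so Pinsker's inequality gives $D_\psi(u,w)\ge\frac14\|u-w\|_1^2$. If $u$ is the vertex $e_k$, only the $k$th term of the relative entropy can be positive. Hence
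\[
D_\psi(e_k,w)\le(1+1/M)\log(M+1)\le3\log M\qquad\text{for all }w\in\Delta_M .
\]
First-order optimality in \eqref{eq:update} gives, for all $u\in\Delta_M$,
\begin{equation}
\label{eq:threepoint}
\gamma\,\Gamma_t\cdot(w_{t+1}-u)\le D_\psi(u,w_t)-D_\psi(u,w_{t+1})-D_\psi(w_{t+1},w_t).
\end{equation}
The entries of $w_t-w_{t+1}$ sum to zero, so $\Gamma_t\cdot(w_t-w_{t+1})\le\delta_tm_t/2$. Taking $u=w_t$ in \eqref{eq:threepoint} gives $m_t^2/2\le\gamma\delta_tm_t/2$, that is, $m_t\le\gamma\delta_t$. Taking $u=e_k$ then gives
\[
w_t\cdot\Gamma_t-\Gamma_{k,t}\le\frac{D_\psi(e_k,w_t)-D_\psi(e_k,w_{t+1})}\gamma+\frac{\gamma\delta_t^2}2 .
\]
Summing over $t\in I$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Gradients of $C_k$ lie in $H$, so
\[
0\le D_{C_k}(q_t,q_{t-1})\le\big(\nabla C_k(q_t)-\nabla C_k(q_{t-1})\big)\cdot r_t\le\sigma(r_t)+\sigma(-r_t)\le R .
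\]
Thus $\Gamma_{k,t}\in[0,U]$ and $\delta_t\le U$.

If $q_{t-1}$ or $q_t$ lies outside $\mathcal B$, then $s_{t-1}+s_t\ge1$, and the second claim follows from $K\ge U$. Otherwise both points lie in $\mathcal B$, where $|q|^2\le\ell^2h(q)$ by \eqref{eq:hlower}. The Hessian bound on the convex set $\mathcal B$ gives
\[
0\le D_{C_k}(q_t,q_{t-1})\le\tfrac\Lambda2|r_t|^2\le\Lambda\ell^2(s_{t-1}+s_t),
\qquad
0\le D_{C_k}(q_t,0)\le\tfrac12\Lambda\ell^2s_t .
\]
Now write $L_{C_k}(q_t)=\sigma(q_t)-\nabla C_k(0)\cdot q_t-D_{C_k}(q_t,0)$. Differences of opening prices lie in $V$, so the middle term varies over $k$ by at most $\omega|q_t|\le\omega\ell\sqrt{s_t}$. Adding the three ranges, with weights $a$, $b$ and $b$, proves the claim.
\end{proof}

\begin{lemma}[Interval bound]
\label{lem:master}
For every interval $I$ and expert $k$,
\[
\sum_{t\in I}\big(\Gamma^\Phi_t-\Gamma_{k,t}\big)\le\frac{3\log M}\gamma+(a+b)\epsilon+\sum_{t\in I}\Big(\gamma W\delta_t-\frac{b\epsilon}4(s_{t-1}+s_t)\Big).
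\]
\end{lemma}

\begin{proof}
Sum Lemma~\ref{lem:bridge} over $I$. Since $s_t\in[0,1]$, the telescoping term contributes at most $(a+b)\epsilon$. Then apply Lemma~\ref{lem:learner}, noting that $\frac\gamma2\delta_t^2+aBm_t\le\gamma(U+aB)\delta_t=\gamma W\delta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\omega=0$. Lemma~\ref{lem:spread} and the choice of $\gamma$ give $\gamma W\delta_t\le\frac{b\epsilon}8(s_{t-1}+s_t)$. Substituting this in Lemma~\ref{lem:master} gives \eqref{eq:main}. A comparator with at most $J$ switches is constant on each of at most $J+1$ intervals that partition $[T]$. Summing \eqref{eq:main} over these intervals gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuum}]
Take the constants of Lemma~\ref{lem:scaled} for the whole range $[\eta_-,\eta_+]$, and let $\epsilon=\epsilon_0$. These choices do not depend on the grid. Put $g=C_\eta-C_{\eta'}$. The signals of the two levels differ in round $t$ by $aD_g(q_t,q_{t-1})-bg(q_t)$. We claim that there is $\tau>0$ such that, whenever $|\eta-\eta'|\le\tau$ and $q'-q$ is admissible,
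\begin{equation}
\label{eq:grid}
|aD_g(q',q)-bg(q')|\le\frac{b\epsilon}8\big(h(q)+h(q')\big).
\end{equation}

Suppose first that $q,q'\in\mathcal B$. We have $g(0)=0$ and $\nabla g(0)=0$. As in the proof of Lemma~\ref{lem:spread}, the left side of \eqref{eq:grid} is at most $(a+b)\ell^2\sup_{\mathcal B}\|\nabla^2g\|\,(h(q)+h(q'))$. The map $(\eta,q)\mapsto\eta^{-1}\nabla^2C(q/\eta)$ depends on $q$ only through $Pq$, so it is uniformly continuous on $[\eta_-,\eta_+]\times\mathcal B$. Hence $\sup_{\mathcal B}\|\nabla^2g\|\to0$ as $\tau\to0$, uniformly in $\eta$ and $\eta'$.

Otherwise $h(q)+h(q')\ge1$, and the left side is at most $(2a+b)\|g\|_\infty+a\sup|\nabla g|\,|q'-q|$. The function $r\mapsto\sigma(r)+\sigma(-r)$ depends only on $Pr$ and is a norm on $V$, so $|q'-q|$ is bounded. From $C_\eta(q)=\sup_{x\in H}(x\cdot q-\eta C^*(x))$ and \eqref{eq:conj} we get $\|g\|_\infty\le B_C\tau$. Taylor's theorem with step length $\sqrt\tau$ gives
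\[
\sup|\nabla g|\le\frac{2\|g\|_\infty}{\sqrt\tau}+\frac{\sqrt\tau}2\sup\|\nabla^2g\|=O(\sqrt\tau),
\]
because the Hessian of $C$ is bounded. So \eqref{eq:grid} holds in both cases for small $\tau$.

Use a grid of mesh $\tau$ and round the comparator to it. Rounding adds no switches. By \eqref{eq:grid}, its cost on each interval is absorbed by the negative term in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Sum Lemma~\ref{lem:master} over the intervals on which the comparator is constant. For (i), this gives $\Reg_T(J)\le3A/\gamma+\gamma UWT$, and the stated $\gamma$ balances the two terms.

For (ii), let $\gamma\le\gamma_0:=b\epsilon/(8KW)$. By Lemma~\ref{lem:spread},
\[
\gamma W\delta_t-\frac{b\epsilon}4(s_{t-1}+s_t)\le\gamma Wb\omega\ell\sqrt{s_t}-\frac{b\epsilon}8s_t\le\frac{2b(\gamma W\omega\ell)^2}\epsilon .
\]
Hence $\Reg_T(J)\le3A/\gamma+(J+1)(a+b)\epsilon+2bT(\gamma W\omega\ell)^2/\epsilon$. Take $\gamma=\gamma_0\min\{1,(A/T)^{1/3}\}$.
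\end{proof}

\section{Proofs and Additional Results from Section~\ref{sec:lower}}
\label{app:lower}

Since $a>b$, we have $N\ge2$ and $b(N-1)\le a<bN$. An \emph{excursion} $(\xi,n)$, with $\xi\in\R^d$ and $n\in\{1,N\}$, is a block of $N+1$ rounds that starts from inventory $0$. The inventory is $\xi$ after each of its first $n$ rounds and $0$ after each of the others. The \emph{cost} of a set of rounds, for the market or an expert, is its total signal minus $\sum_tb\sigma(q_t)$. The subtracted term does not affect regret.

Rounds left over after the last excursion are filled with zero trades at inventory $0$. They cost the experts nothing and cost the market a nonnegative amount, so we ignore them.

\begin{lemma}[Cost of an excursion]
\label{lem:excursion}
Number the rounds of an excursion $1,\dots,N+1$. Its cost to any adaptive market is at least
\[
(a-bn)F_2(\xi)+aD_{F_{n+1}}(0,\xi)-a\nabla F_1(0)\cdot\xi .
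\]
Its cost to an expert $C$ with $\nabla C(0)=0$ equals
\[
a\nabla C(\xi)\cdot\xi-bnC(\xi)=(a-bn)C(\xi)+aD_C(0,\xi).
\]
\end{lemma}

\begin{proof}
Put $f_t=F_t(\xi)$. The excursion starts and ends at $0$, so the payments sum to the fees. By \eqref{eq:realized}, the market's cost is
\[
a\sum_{t=1}^{N+1}\fee_t-a\nabla F_1(0)\cdot\xi+a\nabla F_{n+1}(\xi)\cdot\xi-b\sum_{t=1}^nf_t .
\]
Here $\nabla F_{n+1}(\xi)\cdot\xi=f_{n+1}+D_{F_{n+1}}(0,\xi)$. Taking $F_t\equiv C$ gives the formula for an expert.

In general $\fee_t\ge\max\{0,f_t-f_{t+1}\}$, so $f_{n+1}+\sum_t\fee_t\ge f^*:=\max_{t\le n+1}f_t$. It remains to show that $af^*-b\sum_{t\le n}f_t\ge(a-bn)f_2$. If $n=1$, the left side is at least $(a-b)f^*\ge(a-b)f_2$. If $n=N$, it is at least $(a-b(N-1))f^*-bf_2\ge(a-bN)f_2$.
\end{proof}

A \emph{random excursion in direction $e$} has $\xi=\pm e$ with a uniform sign, and an independent holding time $n\in\{1,N\}$ with mean $a/b$. Such a distribution exists because $1<a/b<N$. Different excursions are independent. Let $X=a-bn$, a bounded, nonconstant variable with mean zero.

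The market chooses $F_1$ before it sees the sign, and $F_2$ before it sees $n$. Lemma~\ref{lem:excursion} therefore gives
\begin{equation}
\label{eq:fair}
\E[\text{market's cost of a random excursion}]\ge a\,\E\,D_{F_{n+1}}(0,\xi)\ge0 .
\end{equation}
If $Y$ is a sum of $g$ independent copies of $X$, then $\E Y^2=g\,\E X^2$ and $\E Y^4\le3g^2\,\E X^4$. By H\"older's inequality,
\begin{equation}
\label{eq:walk}
\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge c_0\sqrt g ,
\end{equation}
where $c_0>0$ depends only on $a$ and $b$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put $d=\lfloor\log_2M\rfloor$ and $\tau=12\mu$. Choose $\mu_0$ so that $\tau\le\min\{1,c_0/(8bN)\}$.

\medskip\noindent\textbf{1) The experts.}
Let the payoff vectors be the vertices of a polytope $H\subset\R^d$ that contains the Euclidean unit ball and lies in the ball of radius $2$. Then $P=I$ and $|q|\le\sigma(q)\le2|q|$, so the trades $\pm e_i$ are admissible for $R=4$. With $\nu=\log|\mathcal O|$, the smooth convex function
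\[
Z(q)=\frac1\nu\log\Big(\frac1{|\mathcal O|}\sum_oe^{\nu\rho(o)\cdot q}\Big)
\]
satisfies $\sigma-1\le Z\le\sigma$. For $\alpha\in\{\frac12,1\}^d$ define
\[
G_\alpha(q)=\Big(\tau^2+\sum_i\alpha_i^2q_i^2\Big)^{1/2}-\tau,
\qquad
C_\alpha=\max_{u\in[0,1]}\big\{(1-u)G_\alpha+u(Z-4)-u^2\big\}.
\]
The experts are these $2^d$ functions $C_\alpha$, with repetitions if $M>2^d$.

Each $C_\alpha$ is a maximum of convex functions, so it is convex. It equals $G_\alpha+\zeta(Z-4-G_\alpha)$, where $\zeta(y)=\max_{u\in[0,1]}(uy-u^2)$ is continuously differentiable. So $C_\alpha$ is differentiable. For $|q|\le2$ we have $Z-4\le0\le G_\alpha$, and hence $C_\alpha=G_\alpha$ there. From $G_\alpha(q)\le|q|\le\sigma(q)$ we get $C_\alpha\le\sigma$, and $u=1$ gives $C_\alpha\ge\sigma-6$. Thus $C_\alpha$ is valid with worst-case loss at most $6$, and $\nabla C_\alpha(0)=0$.

For $|y|\le\tau$, the Hessian of $y\mapsto(\tau^2+|y|^2)^{1/2}$ has eigenvalues between $1/(2\sqrt2\,\tau)$ and $1/\tau$. Since $\alpha_i\in[\frac12,1]$, Assumption~\ref{ass:regular} holds with $\ell=\tau$, $\lambda=1/(12\tau)$ and $\Lambda=1/\tau$. These constants satisfy $\lambda\ell^2=\mu$ and $\Lambda\ell^2=\tau\le1$.

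\medskip\noindent\textbf{2) The trades.}
Let
\[
g=\Big\lfloor\min\Big\{\frac T{(N+1)(J+1)d},\ \Big(\frac{c_0}{8bN\tau}\Big)^2\Big\}\Big\rfloor\ge1 .
\]
Run $J+1$ consecutive segments. Each segment contains $g$ random excursions in direction $e_i$ for each $i\in[d]$. By \eqref{eq:fair}, the market's expected cost is nonnegative.

\medskip\noindent\textbf{3) The comparator.}
For $\xi=\pm e_i$ we have $C_\alpha(\xi)\ge\alpha_i-\tau$ and $\nabla C_\alpha(\xi)\cdot\xi\le\alpha_i$. By Lemma~\ref{lem:excursion}, an excursion in direction $e_i$ costs $C_\alpha$ at most $\alpha_iX+bN\tau$. Within a segment, let $Y_i$ be the sum of the variables $X$ in direction $e_i$. On that segment the comparator uses $\alpha_i=1$ if $Y_i<0$ and $\alpha_i=\frac12$ otherwise, so that $\alpha_iY_i=\frac34Y_i-\frac14|Y_i|$. It switches at most $J$ times. By \eqref{eq:walk} and the choice of $g$, its expected cost is at most
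\[
(J+1)d\Big(-\frac{c_0}4\sqrt g+gbN\tau\Big)\le-\frac{c_0}8(J+1)d\sqrt g .
\]
Hence $\E\,\Reg_T(J)\ge\frac{c_0}8(J+1)d\sqrt g$, and some realization of the trades attains this value. Substituting $g$, $d$ and $\tau$, and using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lmsr}]
Take two Arrow--Debreu securities and trade only the bundles $\pm e$, where $e=(1,-1)$. These are admissible for $R=2$. The normalized LMSR satisfies $C_\eta(xe)=\eta\log\cosh(x/\eta)$. Its opening price is orthogonal to $e$, which is all that the expert formula in Lemma~\ref{lem:excursion} uses.

\medskip\noindent\textbf{1) The experts.}
Let
\[
v(\eta)=C_\eta(\pm e),\qquad z(\eta)=D_{C_\eta}(0,\pm e)=\tanh(1/\eta)-v(\eta).
\]
The function $z$ is continuous and positive, and it tends to $0$ both as $\eta\to0$ and as $\eta\to\infty$. In these two limits $v$ tends to $1$ and to $0$ respectively. So for all small $\delta>0$ there are $\eta_1<1<\eta_2$ with $z(\eta_1)=z(\eta_2)=\delta$, and $\eta_1\to0$, $\eta_2\to\infty$ as $\delta\to0$. Write $v_k=v(\eta_k)$, and fix $\delta$ so small that $v_1-v_2\ge\frac12$ and $a\delta\le c_0/8$. An excursion costs expert $k$ exactly $(a-bn)v_k+a\delta$.

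Run $J+1$ segments of $g$ random excursions each. By \eqref{eq:walk}, the better expert on a segment has expected cost
\begin{equation}
\label{eq:better}
ga\delta-\frac{v_1-v_2}2\,\E|Y|\le ga\delta-\frac{c_0}4\sqrt g .
\end{equation}
With $g=1$, \eqref{eq:fair} and \eqref{eq:better} give expected regret at least $(J+1)c_0/8$. This proves (i).

\medskip\noindent\textbf{2) Mixtures.}
Let $F=C^{\mix}_\beta(\cdot\,;w)$ and $\xi=\pm e$. If $\beta=0$, then $D_F(0,\xi)=\delta$. If $\beta>0$, put $\pi(k)=w(k)e^{\beta(v_k-F(\xi))}$, which is a probability vector. Then $\nabla F(\xi)\cdot\xi=\sum_k\pi(k)(v_k+\delta)$, and so
\begin{equation}
\label{eq:kl}
D_F(0,\xi)=\delta+\sum_k\pi(k)\big(v_k-F(\xi)\big)=\delta+\frac1\beta\KL(\pi\,\|\,w)\ge\delta .
\end{equation}
By \eqref{eq:fair}, a mixture market has expected cost at least $ga\delta$ per segment. By \eqref{eq:better}, its expected regret is at least $\frac{c_0}4(J+1)\sqrt g$. Taking $g=\lfloor T/((N+1)(J+1))\rfloor$ proves (ii).

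\medskip\noindent\textbf{3) Fixed temperature.}
Fix $\beta>0$. The trader uses $\xi=e$ and chooses $n$ after seeing $F_2=C^{\mix}_\beta(\cdot\,;w)$. Every mixture has $\nabla F_1(0)\cdot e=0$. Put
\[
y(w)=F_2(e)-\frac{v_1+v_2}2,\qquad \Psi(w)=\frac1\beta\KL(\pi\,\|\,w),
\]
both continuous on $\Delta_2$. By Lemma~\ref{lem:excursion} and \eqref{eq:kl}, the market's cost exceeds the average of the two experts' costs by at least
\[
(a-b)\,y(w)+a\Psi(w)\quad\text{if }n=1,
\qquad\qquad
(a-bN)\,y(w)\quad\text{if }n=N .
\]
If $y(w)>0$, the first quantity is positive. If $y(w)<0$, the second is positive. If $y(w)=0$, then $w$ is not a vertex, so $\pi\ne w$ because $v_1\neq v_2$, and the first quantity is again positive. By compactness, the larger of the two is at least some $c'_\beta>0$ for all $w\in\Delta_2$. The trader picks the corresponding $n$ in each of $\lfloor T/(N+1)\rfloor$ excursions. The better expert costs no more than the average of the two, which proves (iii).
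\end{proof}

The normalization $C_k(0)=0$ does not restrict Theorem~\ref{thm:lmsr}. A log-sum-exp mixture of unnormalized costs equals a mixture of the normalized costs, with other weights, plus a constant. \citet{nnfw} charge the positive part of the supremum in \eqref{eq:pay}. With that fee, adding constants to the posted functions leaves prices and liabilities unchanged and cannot lower any payment.

\end{document}
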